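\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title[Fewer observations than spikes]{Consistent classification with fewer observations than spikes in high-dimension, low-sample-size settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask how many training observations are needed for consistent classification when the covariance matrix has $m$ dominant spikes. Existing classifiers for this problem use the Gram matrix and require a sample size $N$ larger than $m$. We consider a spiked model whose loadings are independent and have unknown distributions. We show that one observation per class suffices for any fixed $m$, provided that the coordinates of the mean difference are non-Gaussian. The populations themselves may be Gaussian. We then determine the trade-off between $N$, $m$ and the dimension $d$. Let $q$ be the least integer with $\binom{N-1+q}{q}>m$. For $3\le N\le m\le d$, a polynomial-time classifier is consistent as $m\to\infty$ when $d\ge m^{Cq}$, while in the minimax sense no classifier does appreciably better than guessing when $d\le m^{cq}$. In particular, the number of spikes that a fixed sample of size $N\ge3$ can overcome has the exact order $(\log d/\log\log d)^{N-1}$. Finally, we show that a polylogarithmic barrier remains when all the loadings have one known distribution.
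\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In high-dimension, low-sample-size (HDLSS) data, such as expression profiles of a few patients, a very large number $d$ of variables is measured on a small number of individuals. The variables usually share latent factors. Each factor produces a spike, that is, an eigenvalue of order $d$ in the covariance matrix.

Consider two populations $\pi_1$ and $\pi_2$ in $\R^d$. We are given $n_i\ge1$ training observations from $\pi_i$, and we put $N=n_1+n_2$. A new observation $x_0$ is to be classified. We write $e(i)$ for the probability of a wrong decision when $x_0$ comes from $\pi_i$, and we call a classifier consistent if $E\{e(1)+e(2)\}\to0$. Guessing gives $e(1)+e(2)=1$.

Without spikes, the geometric representation of \citet{hall} leads to consistent classifiers for fixed $N$. An example is the bias-corrected support vector machine (BC-SVM) of \citet{nya}. With spikes, \citet{ay} obtained consistency for $N\to\infty$ by removing the estimated leading eigenspace. For fixed $N$, \citet{ishii} treated one spike. \citet{chang} and \citet{kim} treated $m$ spikes by double data piling. Their rules use at least $m$ sample principal components, so that they need more observations than spikes.

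Recently, \citet{nakayama} showed that the Gram matrix has a random limit under a spiked model and that the SVM is inconsistent. That paper computes the limiting error for $n_1=n_2=1$ and proposes a spike-corrected SVM (SC-SVM) for $N\to\infty$. Its Section~10 leaves open whether \emph{every} classifier fails for fixed $N$. In view of double data piling, the substance of this question lies in the case of fewer observations than spikes. For one observation per class, \citet{br} studied when it is possible to beat chance. Our concern is when the error can tend to zero.

\subsection{The Gram matrix and its limitation}

The consistent classifiers above see the data only through inner products. Regard the data as $d$ points in $\R^{N+1}$, one for each variable. The Gram matrix is then, up to scale, the second moment matrix of these points. Since $d$ is large, their higher moments can also be estimated accurately.

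The higher moments are useless when the loadings of the factors are Gaussian. Actual loadings and mean differences are often sparse or heavy-tailed. A common model takes them to be independent, with an unknown distribution for each factor \citep{ws}. Under this model, the $d$ points are mixtures of independent sources, and the mixing vector of one source encodes the label of $x_0$.

It is classical that non-Gaussian sources can be identified even if they outnumber the mixtures \citep{klr,ek}. Methods based on cumulants include those of \citet{cfa} and \citet{gvx}, and \citet{isva} used independent components to adjust expression data for latent factors. \citet{abgrv} showed that, with a fixed number of mixtures, distinct mixing matrices can give exponentially close distributions. We borrow from this literature. However, a pair of close mixing matrices does not give a lower bound here, because our mixing vectors are random scores which an adversary cannot choose. We are not aware of earlier matching bounds for the classification problem.

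\subsection{Contributions of this paper}

The key quantity is
\begin{equation}\label{eq:q}
q=q(N,m)=\min\Bigl\{k\ge1:\ \binom{N-1+k}{k}>m\Bigr\}.
\end{equation}
We obtain the following results.

\begin{enumerate}[label=(\roman*)]
\item We propose a cumulant classifier and bound its error for finite $N$, $m$ and $d$ (Theorem~\ref{thm:upper}). For every fixed $m$ and every non-Gaussian distribution of the mean difference with an exponential moment, it is consistent even when $n_1=n_2=1$ (Corollary~\ref{cor:one}). For comparison, every rule based on the Gram matrix is inconsistent when $m>N$ (Proposition~\ref{prop:gram}).

\item We give a lower bound for all classifiers (Theorem~\ref{thm:lower}). The idea is that the mean difference can be absorbed into undetectable changes of the distributions of the loadings.

\item We show that the two bounds match. For all $3\le N\le m$, the dimension required for accurate classification is $m^{\Theta(q)}$ (Theorem~\ref{thm:main}). This is our main result. For fixed $N\ge3$, the critical number of spikes has the order
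\[
(\log d/\log\log d)^{N-1}.
\]
Thus each additional observation multiplies the number of manageable spikes by about $\log d/\log\log d$. For $m=d^{\alpha}$ with small $\alpha$, the critical sample size is $m^{\Theta(\alpha)}$ (Corollaries~\ref{cor:fixed} and~\ref{cor:poly}).

\item We show that the barrier is not caused only by ignorance of the distributions. If all the loadings have one known distribution, then $(\log d)^{N+1}$ spikes defeat every classifier (Theorem~\ref{thm:known}).
\end{enumerate}

Section~\ref{sec:not} describes the model, and Section~\ref{sec:gram} treats rules based on inner products. Sections~\ref{sec:cum} and~\ref{sec:cc} develop the classifier. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:trade} gives the trade-off. Section~\ref{sec:known} treats a known distribution. Section~\ref{sec:con} lists limitations and open problems. Standard tools are collected in Appendix~\ref{app}.

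\section{Notation and assumptions}\label{sec:not}

\subsection{Notation}

Let $x_1,\dots,x_N$ be the training observations. Put $y_j=1$ if $x_j$ comes from $\pi_1$ and $y_j=-1$ otherwise. For $m\ge1$, we consider the model
\begin{equation}\label{eq:model}
x_j=\nu+\frac{y_j}{2}h_0+\sum_{s=1}^m z_{js}h_s+\xi_j,\qquad j=0,1,\dots,N.
\end{equation}
Here $\nu\in\R^d$ is an arbitrary unknown vector. We call $h_0,\dots,h_m\in\R^d$ the loadings, $z_{js}\in\R$ the scores and $\xi_j\in\R^d$ the noise. The loadings are drawn once and are shared by all the observations. Coordinates are indexed by $l=1,\dots,d$. We write $\bar e=E\{e(1)+e(2)\}$, where the expectation includes the loadings. Classifiers may be randomized.

Let $\cP_k$ be the space of real homogeneous polynomials of degree $k$ in $t=(t_1,\dots,t_N)$. Its dimension is
\[
D_k=\binom{N-1+k}{k},\qquad k+1\le D_k\le N^k.
\]
In particular, $q\le m$. For a polynomial $f=\sum_\alpha f_\alpha t^\alpha$ we put $\|f\|_1=\sum_\alpha|f_\alpha|$, so that $\|fg\|_1\le\|f\|_1\|g\|_1$. We write $\|\cdot\|$ for the Euclidean norm, $\TV$ for the total variation distance and $\kappa_k(F)$ for the $k$th cumulant of $F$. Point masses are counted as Gaussian.

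\subsection{Assumptions}

The loadings, scores and noise are mutually independent. For a constant $B\ge1$, we use the following conditions.

\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The $h_{sl}$ are independent, $h_{sl}\sim F_s$, and $E\exp(|h_{sl}|/B)\le2$.
\item The $z_{js}$ are independent, with distributions depending only on $s$ and $y_j$. They have densities bounded by $B$, and $E(z_{js}^2)\le B$.
\item The $\xi_{jl}$ are independent and centred, with distributions depending only on $y_j$, and $E\exp(|\xi_{jl}|/B)\le2$. If $n_i=1$, the noise of $\pi_i$ is Gaussian.
\end{enumerate}
\begin{enumerate}[label=(NG),leftmargin=*]
\item For every integer $r\ge B$, we have $\max_{2r\le k\le3r}|\kappa_k(F_0)|\ge B^{-r}$.
\end{enumerate}

The basic example is the following.
\begin{enumerate}[label=(G),leftmargin=*]
\item All $z_{js}$ and $\xi_{jl}$ are standard normal.
\end{enumerate}
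Under (G) and given the loadings, the populations are $N_d(\nu\pm h_0/2,\ I+\sum_{s\ge1}h_sh_s^T)$. Suppose that $m$ is fixed and the $F_s$ are centred and non-degenerate. Then the $m$ leading eigenvalues, the trace and the squared mean difference are all of order $d$. This is the regime of \citet{nakayama}.

Condition (A2) allows the means and variances of the scores to depend on the class. Hence the covariance matrices may differ, and the mean difference need not be orthogonal to the spikes. The last clause of (A3) is imposed because the noise of the only observation in a class can be confounded with $h_0$. The distributions $F_1,\dots,F_m$ may or may not be Gaussian. Condition (NG) is a quantitative form of the non-Gaussianity of $F_0$, and it is mild.

\begin{lemma}\label{lem:ng}
Let $F_0$ be non-Gaussian with an exponential moment. If $F_0$ is sub-Gaussian or infinitely divisible, then \textup{(NG)} holds for all large $B$.
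\end{lemma}

\begin{proof}
If $F_0$ has L\'evy measure $\Pi\ne0$, then $\kappa_{2r}(F_0)=\int x^{2r}\Pi(dx)\ge c^r$ for some $c>0$ and all $r\ge2$.

If $F_0$ is sub-Gaussian, its moment generating function is entire of order at most two and is not the exponential of a quadratic. By (T1) it has zeros $t_n$, and $\kappa_k(F_0)=-(k-1)!\sum_nt_n^{-k}$ for $k\ge3$. Let $\rho/\omega_1,\dots,\rho/\omega_J$ be the distinct zeros of least modulus $\rho$, with multiplicities $M_1,\dots,M_J$. Then
\[
\rho^k\sum_nt_n^{-k}=\sum_{j\le J}M_j\omega_j^k+o(1).
\]
The Vandermonde matrix of the $\omega_j$ is invertible. Hence, among any $J$ consecutive values of $k$, there is one at which the sum on the right has modulus at least a fixed positive constant. For large such $k$ we get $|\kappa_k(F_0)|\ge1$.
\end{proof}

We define the minimax risk by
\[
\cR=\cR(n_1,n_2,m,d)=\inf\ \sup\ \bar e.
\]
The infimum is over all classifiers. The supremum is over $\nu$ and all distributions satisfying (A1)--(A3) and (NG). We have $\cR\le1$. Also, $\cR$ is non-decreasing in $m$, because $h_s=0$ is allowed for $s\ge1$.

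\section{Inconsistency of the classifiers based on inner products}\label{sec:gram}

We first record a benchmark. It applies to the SVM with a linear or radial kernel, the BC-SVM, the SC-SVM and the data piling rules.

\begin{proposition}\label{prop:gram}
Assume \textup{(A1)}, \textup{(G)} and $\nu=0$. Let $F_1,\dots,F_m$ have mean zero and variance one, and let $Nm^2/d\to0$. Consider a classifier depending only on $(x_j^Tx_k)_{0\le j,k\le N}$ and the training labels.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $m>N$ are fixed, then $\liminf\bar e>0$.
\item If $N/m\to0$, then $\bar e\to1$.
\end{enumerate}
If $F_0,\dots,F_m$ are all standard normal, both statements hold for every classifier.
\end{proposition}

\begin{proof}
The noise is isotropic, so that the observed Gram matrix can be simulated from the noiseless one. It suffices to treat the latter, with the loadings revealed.

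Put $L=[h_1,\dots,h_m]$ and $\Gamma=L^TL/d$. Let $d\delta$ be the squared distance of $h_0$ from the range of $L$, so that $\delta=O_P(1)$. In a suitable orthonormal basis, the noiseless part of $x_j/\sqrt d$ is $(y_j\sqrt\delta/2,\zeta_j)$, where
\[
\zeta_j\sim N_m\bigl(y_j\Gamma^{-1/2}L^Th_0/(2d),\ \Gamma\bigr).
\]
We have $E\|\Gamma-I\|_F^2=O(m^2/d)$ and $E\|L^Th_0/d\|^2=O(m/d)$. By Pinsker's inequality, we may take $\zeta_0,\dots,\zeta_N$ to be standard normal at a cost $o(1)$ in total variation.

Reveal also $Z=[\zeta_1,\dots,\zeta_N]$. Let $P$ be the projection onto its range, and put $\beta=(\delta/4)Z(Z^TZ)^{-1}(y_1,\dots,y_N)^T$. The remaining inner products are functions of
\[
g=P\zeta_0+y_0\beta\qquad\text{and}\qquad \|\zeta_0\|^2=\|g-y_0\beta\|^2+\chi^2_{m-N},
\]
where the $\chi^2$ variable is independent of $g$.

In case (i), the two densities of this pair are both positive where $\|\zeta_0\|>\|g\|+\|\beta\|$. Their overlap is thus a positive continuous function of $\|\beta\|$, and $\|\beta\|=O_P(1)$. In case (ii), (T3) gives $\|\beta\|^2=O_P(N/m)$. The distance between the two laws is at most
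\[
\|\beta\|+E\,\omega(4g^T\beta),\qquad \omega(u)=\TV(\chi_1^2+u,\chi_1^2),
\]
which tends to zero with $\|\beta\|$.

Finally, if all the loadings are standard normal, the law of the data is rotation invariant under both labels. Averaging a classifier over rotations gives a rule based on the Gram matrix with the same $\bar e$.
\end{proof}

\section{Behaviour of the cumulants across coordinates}\label{sec:cum}

For each coordinate $l$, we put
\[
X_l=(x_{1l}-x_{0l},\dots,x_{Nl}-x_{0l})^T\in\R^N.
\]
Let $a_i\in\{0,1\}^N$ indicate the training observations which do \emph{not} come from $\pi_i$, and let $w_s=(z_{js}-z_{0s})_{j=1}^N$. When $x_0$ comes from $\pi_i$, we have
\begin{equation}\label{eq:X}
X_l=-y_0h_{0l}\,a_i+\sum_{s=1}^mh_{sl}\,w_s+\sum_{j=1}^N\xi_{jl}\,\mathbf e_j-\xi_{0l}\mathbf 1,
\end{equation}
where $\mathbf e_j$ is the $j$th unit vector and $\mathbf 1=(1,\dots,1)^T$. Given the scores, $X_1,\dots,X_d$ are i.i.d.

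For a multi-index $\alpha$, let $\kappa_\alpha$ be the joint cumulant of this conditional distribution. Let $\hat\kappa_\alpha$ be that of the empirical distribution of $X_1,\dots,X_d$. We write $\kappa[f]=\sum_\alpha f_\alpha\kappa_\alpha$ and define $\hat\kappa[f]$ likewise. The nuisance directions form the set
\[
\cW=\{w_1,\dots,w_m,\mathbf 1\}\cup\{\mathbf e_j:\ \xi_j\text{ is not Gaussian}\}.
\]

\begin{lemma}\label{lem:id}
Assume \textup{(A1)--(A3)}, and let $x_0$ come from $\pi_i$. If $k\ge3$ and $f\in\cP_k$ vanishes on $\cW$, then $|\kappa[f]|=|\kappa_k(F_0)f(a_i)|$.
\end{lemma}

\begin{proof}
Cumulants add over the independent terms of \eqref{eq:X}. A term $hw$, with $h$ a scalar random variable, contributes $\kappa_k(h)f(w)$. This is zero if $w\in\cW$ or if $h$ is Gaussian.
\end{proof}

In the rest of this section, $r$ and $K$ are integers, and we suppose that
\begin{equation}\label{eq:T}
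r\ge q+2,\qquad K\ge2r,\qquad T:=d^{1/(24K)}\ge BNmK^3/2.
\end{equation}
Since $K\ge6$, we have $T\ge18BNmK$. The next lemma gives polynomials of moderate size which vanish on $\cW$. Its leave-one-out argument is of the type used by \citet{bcmv}.

\begin{lemma}\label{lem:poly}
Assume \textup{(A2)}, \textup{(A3)} and \eqref{eq:T}. With probability at least $1-(4Bmr^3+8BNm)/T$, all entries of the $w_s$ are at most $T$ in modulus, and there exist $p_1,p_2\in\cP_r$ such that
\[
p_i(a_i)=1,\qquad p_i=0\ \text{ on }\cW\cup\{a_{3-i}\},\qquad\|p_i\|_1\le T^{3r}.
\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality, the bound on the entries fails with probability at most $4B(N+1)m/T^2\le8BNm/T$. Put $k=r-2$.

\textit{Step~1.} We show that, for a fixed $f\in\cP_k$ with $\|f\|_1=1$,
\begin{equation}\label{eq:anti}
P\{|f(w_s)|<(NT)^{-k}\}\le2Bk^3/T.
\end{equation}
Let $\varphi\not\equiv0$ be a univariate polynomial of degree at most $k$. If $|\varphi'(x)|>T|\varphi(x)|$, then $x$ lies within $k/T$ of a complex root. The set of such real $x$ has length at most $2k^2/T$, and it is empty if $\varphi\equiv0$. Conditioning on all scores except $z_{js}$, we get
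\[
P\{|\partial_jg(w_s)|>T|g(w_s)|\}\le2Bk^2/T
\]
for every fixed polynomial $g$ of degree at most $k$. Choose $\alpha$ with $|f_\alpha|\ge N^{-k}$. Apply the last bound to each of the $k$ differentiations that lead from $f$ to the constant $\partial^\alpha f=\alpha!f_\alpha$. Outside the exceptional events we have $|f_\alpha|\le T^k|f(w_s)|$, which proves \eqref{eq:anti}.

\textit{Step~2.} Fix $i$. Since $D_k>m$, for each $s$ there is $f_s\in\cP_k$ with $\|f_s\|_1=1$ which vanishes at $a_i$ and at all $w_{s'}$ with $s'\ne s$. We choose it as a measurable function of these vectors, so that it is independent of $(z_{js})_{j=0}^N$. By \eqref{eq:anti}, we have $|f_s(w_s)|\ge(NT)^{-k}$ for all $s$ and both $i$, except with probability $4Bmk^3/T$.

\textit{Step~3.} Choose a training index $j''$ from $\pi_i$ and training indices $j,j'$ from the other class. We take $j'\neq j$ unless that class has one observation. Put
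\[
p_i(t)=t_j(t_{j'}-t_{j''})\Bigl\{t_j^k-\sum_{s=1}^m\frac{w_{sj}^k}{f_s(w_s)}f_s(t)\Bigr\}.
\]
The factor in braces is one at $a_i$ and zero at every $w_s$. The quadratic factor is one at $a_i$ and zero at $a_{3-i}$ and $\mathbf 1$. It also vanishes at every unit vector, except at $\mathbf e_j$ when $j'=j$. In that case $\mathbf e_j$ is not among the unit vectors in $\cW$, by (A3). Finally, $\|p_i\|_1\le2\{1+mT^k(NT)^k\}\le T^{3r}$.
\end{proof}

\begin{lemma}\label{lem:est}
Assume \textup{(A1)}, \textup{(A3)} and \eqref{eq:T}. Condition on scores for which all entries of the $w_s$ are at most $T$ in modulus. Then, with probability at least $1-1/T$,
\[
\max_{1\le|\alpha|\le K}|\hat\kappa_\alpha-\kappa_\alpha|\le d^{-1/4}.
\]
\end{lemma}

\begin{proof}
Each $h_{sl}$ and $\xi_{jl}$ has $L^{2K}$ norm at most $2KB$. Thus each entry of $X_l$ has $L^{2K}$ norm at most $2KB(mT+3)\le T^2$. For $|\alpha|\le K$, the moment $M_\alpha=E(X_l^\alpha)$ is at most $T^{2|\alpha|}$ in modulus, and the sample moment $\hat M_\alpha$ has variance at most $T^{4|\alpha|}/d$. By Chebyshev's inequality,
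\[
|\hat M_\alpha-M_\alpha|\le T^{2|\alpha|}d^{-3/8}\qquad\text{for all }|\alpha|\le K,
\]
except with probability $(N+1)^Kd^{-1/4}\le d^{-5/24}\le1/T$.

A cumulant of order $k$ is a sum over partitions of $\{1,\dots,k\}$. A partition with $n$ blocks contributes $(-1)^{n-1}(n-1)!$ times the product of the moments of its blocks. The moduli of these coefficients sum to at most $k^k$. On the above event, each product changes by at most
\[
T^{2k}\{(1+d^{-3/8})^k-1\}\le(2T^2)^kd^{-3/8}.
\]
The error is therefore at most $(2KT^2)^Kd^{-3/8}\le T^{3K}d^{-3/8}=d^{-1/4}$.
\end{proof}

\section{The cumulant classifier}\label{sec:cc}

\subsection{The procedure}

Only the true candidate $a_i$ carries the source $h_0$ in \eqref{eq:X}. We detect it by asking whether a polynomial can annihilate the cumulants without vanishing at $a_i$. This is the principle of the spectral estimator of \citet{capon}, applied to higher cumulants as in \citet{cfa}. No spike direction or score is estimated.

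\begin{definition}\label{def}
The cumulant classifier with parameters $(r,K)$ is defined as follows.
\begin{enumerate}
\item Compute $\hat\kappa_\alpha$ for $2r\le|\alpha|\le K$.
\item For $i=1,2$, solve the linear program
\[
S_i=\min_{p\in\cP_r,\ p(a_i)=1}\Bigl\{\max_{r\le|\alpha|\le K-r}\bigl|\hat\kappa[t^\alpha p]\bigr|+d^{-1/4}\|p\|_1\Bigr\}.
\]
\item Assign $x_0$ to $\pi_1$ if $S_1>S_2$, and to $\pi_2$ otherwise.
\end{enumerate}
\end{definition}

Under \eqref{eq:T}, both $(N+1)^K$ and $K^K$ are at most $d^{1/24}$. Hence the computation takes time polynomial in $d$.

\subsection{The consistency}

\begin{theorem}\label{thm:upper}
Assume \textup{(A1)--(A3)}. Let $r\ge q+2$ and $K\ge2r$, and suppose that
\begin{equation}\label{eq:gamma}
\max_{2r\le k\le K}|\kappa_k(F_0)|>2d^{-1/8}.
\end{equation}
Then the cumulant classifier satisfies
\[
\bar e\le BNmK^3\,d^{-1/(24K)}.
\]
\end{theorem}

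\begin{proof}
We may assume \eqref{eq:T}, since otherwise the bound exceeds two. Let $x_0$ come from $\pi_1$; the other case is symmetric. The conclusions of Lemmas~\ref{lem:poly} and~\ref{lem:est} hold except with probability
\[
(4Bmr^3+8BNm+1)/T\le BNmK^3/(2T).
\]
We show that $S_1>S_2$ when they hold. Put $\Lambda=T^{3r}$, so that $\Lambda^2\le T^{3K}=d^{1/8}$.

\textit{Step~1.} The polynomial $t^\alpha p_2$ vanishes on $\cW\cup\{a_1\}$. By Lemma~\ref{lem:id}, $\kappa[t^\alpha p_2]=0$. Taking $p=p_2$, we obtain $S_2\le2d^{-1/4}\Lambda$.

\textit{Step~2.} Let $k$ attain the maximum in \eqref{eq:gamma}, and let $j$ be a training index from $\pi_2$. Put $g=t_j^{k-2r}p_1$. It has degree $k-r\in[r,K-r]$, and $\|g\|_1\le\Lambda$. For any $p\in\cP_r$ with $p(a_1)=1$, Lemma~\ref{lem:id} gives
\[
|\kappa_k(F_0)|=|\kappa[gp]|\le\Lambda\max_{|\alpha|=k-r}|\kappa[t^\alpha p]|
\le\Lambda\Bigl\{\max_{|\alpha|=k-r}|\hat\kappa[t^\alpha p]|+d^{-1/4}\|p\|_1\Bigr\}.
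\]
Therefore $S_1>2d^{-1/8}/\Lambda\ge2d^{-1/4}\Lambda\ge S_2$.
\end{proof}

\begin{corollary}\label{cor:one}
Fix $n_1,n_2\ge1$, any $m$ and any non-Gaussian $F_0$. Under \textup{(A1)--(A3)}, the cumulant classifier with $r=q+2$ and $K=\lfloor\sqrt{\log d}\rfloor$ is consistent as $d\to\infty$.
\end{corollary}

\begin{proof}
By (T2), $\kappa_k(F_0)\ne0$ for some $k\ge2r$. Thus \eqref{eq:gamma} holds for large $d$. Also, $K^3d^{-1/(24K)}\to0$.
\end{proof}

\begin{remark}
Under (NG), the number of spikes need not be known. The choice $r=\lfloor\sqrt{\log d}\rfloor$ and $K=3r$ works for every fixed $m$. By the last statement of Proposition~\ref{prop:gram}, the non-Gaussianity of $F_0$ cannot be dropped from Corollary~\ref{cor:one}.
\end{remark}

\section{A lower bound for all classifiers}\label{sec:lower}

\subsection{Two lemmas}

Lemma~\ref{lem:poly} used the fact that polynomials separate a given direction from fewer than $D_k$ random directions. When there are many more than $D_k$ random directions, the given one is instead a combination of them with small coefficients. The proof is a standard leverage score identity; see also \citet{mourtada}.

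\begin{lemma}\label{lem:lev}
Let $u_0$ be a unit vector in $\R^N$. Let $u_1,\dots,u_M$ be independent and uniform on the unit sphere, with $M\ge D_K$. There is a random $c\in\R^M$ such that, almost surely,
\[
f(u_0)=\sum_{s=1}^Mc_sf(u_s)\quad\text{for all }f\in\cP_K,
\]
and $E\min(1,\|c\|)\le(2D_K/M)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\Phi_s\in\R^{D_K}$ be the vector of monomials of degree $K$ at $u_s$. The matrix $A=\sum_{s\ge1}\Phi_s\Phi_s^T$ is almost surely invertible, since a non-zero element of $\cP_K$ vanishes only on a null subset of the sphere. The solution $c$ of least norm has $\|c\|^2=\Phi_0^TA^{-1}\Phi_0$. By the Sherman--Morrison formula,
\[
\frac{\|c\|^2}{1+\|c\|^2}=\Phi_0^T(A+\Phi_0\Phi_0^T)^{-1}\Phi_0.
\]
Since $\cP_K$ is rotation invariant, the law of $\|c\|$ does not depend on $u_0$. We may thus take $u_0$ uniform and independent of the others. Then the $M+1$ quantities $\Phi_s^T(A+\Phi_0\Phi_0^T)^{-1}\Phi_s$ are exchangeable and sum to $D_K$. It follows that $E\min(1,\|c\|^2)\le2D_K/(M+1)$.
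\end{proof}

The second lemma is a moment matching bound in the tradition of \citet{lns}. We match moments of L\'evy measures, which gives a bound free of the dimension $N$.

\begin{lemma}\label{lem:levy}
Let $K\ge2$ be even. Let $P_0$ and $P_1$ be symmetric infinitely divisible laws on $\R^N$ with all moments finite, a common Gaussian covariance matrix $\Omega\succeq\sigma^2I$ with $\sigma>0$, and L\'evy measures $\Pi_0$ and $\Pi_1$. Suppose that $\int f\,d\Pi_0=\int f\,d\Pi_1$ for $f\in\cP_k$ and $k=2,4,\dots,K$. Then
\[
\TV(P_0,P_1)\le\frac{\int\|x\|^{K+2}\,|\Pi_1-\Pi_0|(dx)}{2\sigma^{K+2}\sqrt{(K+2)!}}.
\]
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$, put $\Pi_\tau=(1-\tau)\Pi_0+\tau\Pi_1$. Let $p_\tau$ be the density with characteristic function
\[
\exp\Bigl\{-t^T\Omega t/2+\int(\cos t^Tx-1)\,\Pi_\tau(dx)\Bigr\}.
\]
The Gaussian factor allows us to differentiate the inversion formula. This gives
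\[
\partial_\tau p_\tau(z)=\int\Bigl\{\frac{p_\tau(z+x)+p_\tau(z-x)}2-p_\tau(z)\Bigr\}(\Pi_1-\Pi_0)(dx).
\]
Expand the expression in braces in $x$ up to order $K+1$. Only terms of degrees $2,4,\dots,K$ occur, and they integrate to zero.

The density $p_\tau$ is a convolution of $N(0,\sigma^2I)$ with a probability measure. Hence its $k$th derivative in any unit direction has $L^1$ norm at most $\sigma^{-k}E|\mathrm{He}_k(Z)|\le\sigma^{-k}\sqrt{k!}$, where $\mathrm{He}_k$ is the Hermite polynomial and $Z\sim N(0,1)$. The Taylor remainder therefore has $L^1(dz)$ norm at most $(\|x\|/\sigma)^{K+2}/\sqrt{(K+2)!}$. Integration over $x$ and $\tau$ bounds $\|p_1-p_0\|_{L^1}=2\,\TV(P_0,P_1)$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $B_0$ and $C_0$ with the following property. For $B\ge B_0$, all $n_1,n_2,m,d\ge1$ and every even $K\ge2$,
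\[
\cR\ge1-C_0\sqrt{\frac{D_K}m}-4d\sqrt m\Bigl(\frac{3KN}m\Bigr)^{K/2+1}.
\]
The bound holds already under \textup{(G)}, with $F_0$ the standard Laplace distribution and with $F_1,\dots,F_m$ symmetric and of variance at least one.
\end{theorem}

\begin{proof}
We put a prior on $\nu$ and $F_1,\dots,F_m$. The Bayes value of $\bar e$ is one minus the total variation distance between the laws of the data under the two labels of $x_0$. Taking $C_0\ge4$, we may assume that $N\le D_K\le m/16$.

\textit{Step~1. Reduction to contrasts.} Let $H$ be an $N\times(N+1)$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. The data are equivalent to the vectors $Y_l=H(x_{0l},\dots,x_{Nl})^T$ together with the average of $x_0,\dots,x_N$. That average equals $\nu+V$, and $(V,Y_1,\dots,Y_d)$ does not depend on $\nu$. Take $\nu\sim N(0,\lambda^2I)$. Replacing $\nu+V$ by $\nu$ changes the joint law by at most $E\min(1,\|V\|/\lambda)$. Letting $\lambda\to\infty$, we need only compare the laws $Q_1$ and $Q_2$ of $(Y_l)_{l\le d}$.

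Under (G), when $x_0$ comes from $\pi_i$,
\begin{equation}\label{eq:Y}
Y_l=h_{0l}v_i+\sum_{s=1}^mh_{sl}w_s+N(0,I_N).
\end{equation}
From now on, $w_s=H(z_{0s},\dots,z_{Ns})^T$ denotes a standard normal vector, and $v_i=H(y_0,\dots,y_N)^T/2$. We have
\[
\|v_1\|^2=\frac{(n_1+1)n_2}{N+1},\qquad\|v_2\|^2=\frac{n_1(n_2+1)}{N+1}.
\]
These numbers are at most $(N+1)/4$, and their ratio lies in $[1/2,2]$. Let $Q_0$ be the law obtained by deleting the first term of \eqref{eq:Y}. It does not depend on $i$. We fix $v=v_i$ and bound $\TV(Q_i,Q_0)$.

\textit{Step~2. The prior.} Put $b=\sqrt N/(2\max_i\|v_i\|)$, so that $b\ge4/5$. Define
\[
g_k(x)=\frac{e^{-6b|x|}}{|x|}\,\frac{(11b|x|/2)^k}{k!},\qquad k=0,1,\dots.
\]
Then $\sum_kg_k(x)=e^{-b|x|/2}/|x|$. For $\beta\in[b,6b]$ we also have
\begin{equation}\label{eq:series}
\frac{e^{-\beta|x|}}{|x|}=\sum_k\rho(\beta)^kg_k(x),\qquad\rho(\beta)=\frac{6b-\beta}{11b/2}\in\Bigl[0,\frac{10}{11}\Bigr].
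\end{equation}
For an array $\theta=(\theta_{sk})$ with entries in $[0,3]$, let $F_s$ be the symmetric infinitely divisible law with Gaussian variance one and L\'evy density $\sum_k\theta_{sk}g_k$. This density is at most $3e^{-2|x|/5}/|x|$. Hence $\int e^{|x|/5}dF_s$ is bounded by an absolute constant, and Jensen's inequality gives (A1) for an absolute $B_0$.

The Laplace law $F_0$ has L\'evy density $e^{-|x|}/|x|$ and $\kappa_{2r}(F_0)=2(2r-1)!$, so that (NG) holds. Under the prior, the $\theta_{sk}$ are independent with density $2\sin^2(\pi x)$ on $[1,2]$. By (T4), for every fixed array $\eta$,
\begin{equation}\label{eq:shift}
\TV(\theta+\eta,\theta)\le\pi\Bigl(\sum_{s,k}\eta_{sk}^2\Bigr)^{1/2}.
\end{equation}

\textit{Step~3. The scores.} Let $J=\{s:\sqrt N/2\le\|w_s\|\le2\sqrt N\}$. By the Chernoff bounds for $\chi^2_N$, each $s$ belongs to $J$ with probability at least $1/4$. Hoeffding's inequality and (T3) show that
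\begin{equation}\label{eq:good}
|J|\ge m/8\qquad\text{and}\qquad\sum_sw_sw_s^T\succeq(m/4)I,
\end{equation}
except with probability $2e^{-m/32}$. Given the norms, the directions $u_s=w_s/\|w_s\|$ are independent and uniform. When $|J|\ge m/8$, Lemma~\ref{lem:lev} with $u_0=v/\|v\|$ gives coefficients $(c_s)_{s\in J}$ with
\begin{equation}\label{eq:c}
E\{\min(1,\|c\|)\mid J\}\le4\sqrt{D_K/m}.
\end{equation}
We now fix scores for which \eqref{eq:good} holds and $\|c\|\le1$.

\textit{Step~4. Absorption of the mean difference.} Define
\[
\eta_{sk}=c_s\,\rho(\|w_s\|/\|v\|)^k\quad(s\in J),\qquad\eta_{sk}=0\quad(s\notin J).
\]
This is well defined, since $\|w_s\|/\|v\|\in[b,4\sqrt2\,b]$ for $s\in J$. The array $\eta$ does not depend on $\theta$, and $\theta+\eta$ has entries in $[0,3]$. The right-hand side of \eqref{eq:shift} is at most $8\|c\|$.

Let $P^v_\theta$ be the conditional law of one vector \eqref{eq:Y}, and let $P^0_\theta$ be the law without the first term. For $a\in\R^N$, let $L_a$ be the image of $e^{-|x|}dx/|x|$ under $x\mapsto xa$. The laws $P_\theta^v$ and $P^0_{\theta+\eta}$ have the same Gaussian covariance matrix $I+\sum_sw_sw_s^T$. By \eqref{eq:series}, the difference of their L\'evy measures is
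\[
L_v-\sum_{s\in J}c_sL_{\|v\|u_s}.
\]
For even $k$ with $2\le k\le K$ and $f\in\cP_k$, the integral of $f$ against this difference equals
\[
2(k-1)!\,\|v\|^k\Bigl\{f(u_0)-\sum_{s\in J}c_sf(u_s)\Bigr\}.
\]
It is zero, because $\|t\|^{K-k}f(t)$ belongs to $\cP_K$. We apply Lemma~\ref{lem:levy} with $\sigma^2=m/4$. Since $\sum_s|c_s|\le\sqrt m$ and $(K+2)(N+1)\le3KN$, we obtain
\[
\TV(P^v_\theta,P^0_{\theta+\eta})\le(1+\sqrt m)\frac{(K+1)!}{\sqrt{(K+2)!}}\Bigl(\frac{N+1}m\Bigr)^{K/2+1}
\le2\sqrt m\Bigl(\frac{3KN}m\Bigr)^{K/2+1}.
\]

\textit{Step~5. Conclusion.} The distance between the $d$-fold products is at most $d$ times the last bound. By \eqref{eq:shift}, the prior mixtures of $(P^0_{\theta+\eta})^{\otimes d}$ and $(P^0_\theta)^{\otimes d}$ are within $8\|c\|$ of each other. For the other scores we bound the distance by one. Averaging over the scores and using \eqref{eq:c}, we get
\[
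\TV(Q_i,Q_0)\le2e^{-m/32}+32\sqrt{D_K/m}+2d\sqrt m\,(3KN/m)^{K/2+1}.
\]
The first term is at most a constant times $\sqrt{D_K/m}$. Summing over $i=1,2$ completes the proof.
\end{proof}

\section{The trade-off between the sample size and the dimension}\label{sec:trade}

\subsection{The main theorem}

In this section, $B\ge B_0$ is fixed and $q$ is given by \eqref{eq:q}.

\begin{theorem}\label{thm:main}
Let $2\le N\le m\le d$ and $\eps\in(0,1)$. There are positive constants $C=C(B)$ and $c=c(\eps)$ such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d\ge m^{Cq}$, then $\cR\le1/m$. The cumulant classifier attains this bound.
\item If $N\ge3$ and $d\le m^{cq}$, then $\cR\ge1-\eps$.
\item If $N=2$, so that $q=m$, and $d\le e^{cm}$, then $\cR\ge1-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $r=\max(q+2,\lceil B\rceil)$ and $K=3r$, so that $r\le(B+3)q$. For large $C$, (NG) implies \eqref{eq:gamma}. Since $N\le m$ and $q\le m$, Theorem~\ref{thm:upper} gives
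\[
\bar e\le27B(B+3)^3\,m^{5-C/\{72(B+3)\}}.
\]
As $m\ge2$, this is at most $1/m$ for large $C$.

(ii) Choose $A\ge12$ with $C_0\sqrt{2/A}\le\eps/2$, and let $c\le1/(100A)$ be small. From $m\le d\le m^{cq}$ we have $m\ge q\ge1/c$. Let $K$ be the largest even integer not exceeding $q/A$. Then $K\ge q/(2A)\ge50$. Since $D_{q-1}\le m$,
\[
\frac{D_K}m\le\frac{D_K}{D_{q-1}}=\prod_{j=1}^{N-1}\frac{K+j}{q-1+j}\le\frac{K+1}q\le\frac2A.
\]
As $N\ge3$ and $q\ge5$, we also have $m\ge D_{q-1}\ge\max(q^2/2,N^4/24)$. Hence $Nq\le4m^{3/4}$, and $3KN/m\le m^{-1/5}$ when $c$ is small. Using $cq\le K/50$, we see that the last term in Theorem~\ref{thm:lower} is at most
\[
4m^{cq+1/2-K/10}\le4m^{-3}\le\eps/2.
\]

(iii) Take $A$ and $K$ as in (ii). Since $2\le d\le e^{cm}$, the number $m$ is large when $c$ is small. We have $D_K/m=(K+1)/m\le2/A$ and $3KN/m\le1/2$. The last term in Theorem~\ref{thm:lower} is at most $4e^{cm}\sqrt m\,2^{-m/(4A)}$, which is below $\eps/2$ for small $c$.
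\end{proof}

\subsection{Two consequences}

\begin{corollary}\label{cor:fixed}
Fix $n_1$ and $n_2$ with $N\ge3$, and put $m_*=(\log d/\log\log d)^{N-1}$. There is $a>0$ such that, as $d\to\infty$,
\[
\cR\to0\quad\text{if }m\le am_*,\qquad\qquad\cR\to1\quad\text{if }m/m_*\to\infty.
\]
For $N=2$, the first statement also holds, and $\cR\to1$ if $m/\log d\to\infty$.
\end{corollary}

\begin{proof}
For fixed $N$ we have $q\sim\{(N-1)!\,m\}^{1/(N-1)}$ as $m\to\infty$. Thus, for $m=\lfloor am_*\rfloor$,
\[
\frac{q\log m}{\log d}\to(N-1)\{(N-1)!\,a\}^{1/(N-1)}.
\]
Apply Theorem~\ref{thm:main}(i) for small $a$ and Theorem~\ref{thm:main}(ii) for large $a$, and use the monotonicity of $\cR$ in $m$. For $N=2$, apply Theorem~\ref{thm:main}(iii) with $m=\lceil c^{-1}\log d\rceil$.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $m=\lfloor d^\alpha\rfloor$ and $N=\lceil m^\beta\rceil$ with fixed $\alpha,\beta\in(0,1)$. With the constants of Theorem~\ref{thm:main}, we have $\cR\to0$ if $\beta\ge2C\alpha$, and $\liminf\cR\ge1-\eps$ if $\beta\le c\alpha/3$.
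\end{corollary}

\begin{proof}
From $N^k/k!\le D_k\le N^k$, we have $1/(2\beta)\le q\le2/\beta$ for large $d$. The claims follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Take $\alpha<1/3$ and $2C\alpha\le\beta<1$, and consider a model of Proposition~\ref{prop:gram} which satisfies (NG). Then $\bar e\to0$ for the cumulant classifier, while $\bar e\to1$ for every rule based on the Gram matrix. The same contrast holds for fixed $N\ge2$ when $m\to\infty$ and $m\le am_*$.
\end{remark}

\section{The case that the distribution of the loadings is known}\label{sec:known}

The prior in Theorem~\ref{thm:lower} uses the fact that $F_1,\dots,F_m$ are unknown. When they are known, the randomness of the scores alone can hide the mean difference.

\begin{theorem}\label{thm:known}
Fix $n_1,n_2\ge1$ and a non-degenerate distribution $F$ with an exponential moment. Assume \textup{(G)} and \textup{(A1)} with $F_0=\dots=F_m=F$. If $m\ge(\log d)^{N+1}$, then $\inf\sup_\nu\bar e\to1$ as $d\to\infty$, where the classifier may depend on $F$ and $m$.
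\end{theorem}

\begin{proof}
As in Step~1 of the proof of Theorem~\ref{thm:lower}, it suffices to compare the two laws of the vectors \eqref{eq:Y}. Further spikes add an independent array whose law does not depend on the label. Hence we may take $m=\lceil(\log d)^{N+1}\rceil$. Put
\[
\delta=d^{-N-3},\qquad K=\lceil5(N+3)\log d/\log m\rceil=o(\log d).
\]
Constants below depend only on $n_1$, $n_2$ and $F$.

\textit{Step~1. One point is invisible in the power sums of many.} Let $M=\lfloor c_0m/4\rfloor$, where $c_0>0$ is specified in Step~2. Let $U_0,\dots,U_M$ be independent and uniform on the unit ball of $\R^N$. Put
\[
V=\Bigl(\Bigl\lfloor\delta^{-1}\sum_{s=0}^MU_s^\alpha\Bigr\rfloor\Bigr)_{1\le|\alpha|\le K}.
\]
Counting its values, we see that the entropy of $V$ is $O(K^N\log d)=o(m)$. Since $V$ is symmetric in the $U_s$, (T5) shows that the mutual information of $U_0$ and $V$ tends to zero.

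By the inequalities of Pinsker and Markov, there is a set of probability at least $1/2$ on which the law of $V$ given $U_0=u$ is uniformly within $o(1)$ of the law of $V$. This set is not contained in a ball of radius $1/2$. It therefore contains points $u,u'$ with $1/2\le\|u-u'\|\le2$. Consequently, two uniform samples of size $M$ can be coupled so that, after $u$ is added to one and $u'$ to the other, all power sums of degree at most $K$ agree within $\delta$ with probability $1-o(1)$.

\textit{Step~2. Coupling of the scores.} Since $v_1\ne v_2$, there is a similarity of $\R^N$ which maps $u$ to $v_1$ and $u'$ to $v_2$. The image of the unit ball contains $v_1$, and its radius lies between two positive constants. Hence the standard normal density is at least $c_0$ times the uniform density on this ball, where $c_0>0$ depends only on $v_1$ and $v_2$.

Write the normal law as a mixture with this uniform component. With probability $1-o(1)$, at least $M$ of the $w_s$ with $s\le m/2$ come from that component. We couple $M$ of them by Step~1 and the similarity, and we make all other $w_s$ equal under the two labels. A monomial of degree at most $K$, composed with the similarity, has $\|\cdot\|_1$ norm at most $C^K$. Thus, with probability $1-o(1)$, the power sums of the $M+1$ changed points, including $v_i$, agree within $C^K\delta$ up to degree $K$.

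\textit{Step~3. Comparison of the distributions.} Let $\varphi$ be the characteristic function of $F$. Given the scores, $Y_l$ has the characteristic function
\[
e^{-\|t\|^2/2}\,\varphi(t^Tv_i)\prod_{s=1}^m\varphi(t^Tw_s).
\]
Let $\|t\|\le m^{-1/4}$, and let $w$ lie in the above ball. The function $\log\varphi$ is analytic near zero. Hence, for large $d$, $\log\varphi(t^Tw)$ is a polynomial in $w$ of degree at most $K$ and $\|\cdot\|_1$ norm at most one, plus an error of at most $(Cm^{-1/4})^K\le\delta$. For these $t$, the two coupled characteristic functions therefore differ by $O(C^K\delta+m\delta)=O(d^{-N-2})$.

Let $\|t\|>m^{-1/4}$. For independent $h,h'\sim F$, we have
\[
E|\varphi(t^Tw_s)|^2=E\exp\{-\|t\|^2(h-h')^2/2\}\le1-cm^{-1/2}.
\]
Using the factors with $s>m/2$, we see that the integral of the modulus of either characteristic function over this region has expectation $O(e^{-c\sqrt m/4})$. This is $o(d^{-N-2})$, since $\sqrt m\ge(\log d)^{3/2}$.

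By Fourier inversion, with probability $1-o(1)$ the two conditional densities of $Y_l$ differ uniformly by $O(d^{-N-2})$. Each has mass $O_P(m^2/d^2)$ outside the ball of radius $d$, by Chebyshev's inequality. Their total variation distance is thus $O_P(m^2/d^2)$, and that of the $d$-fold products is $o_P(1)$. Averaging over the coupled scores completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:con}

We have shown that the need for more observations than spikes comes from the reduction to the Gram matrix when the loadings are independent and the mean difference is non-Gaussian. In that model, dimension can replace sample size, and Theorem~\ref{thm:main} gives the rate of exchange. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{Rules based on the Gram matrix and unrestricted rules.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Gram matrix & unrestricted\\
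\midrule
$N=2$, fixed $m>2$ & inconsistent & consistent\\
spikes overcome, fixed $N\ge3$ & at most $N$ & order $(\log d/\log\log d)^{N-1}$\\
sample size, $m=d^\alpha$, $\alpha$ small & at least of order $m$ & $m^{\Theta(\alpha)}$\\
\bottomrule
\end{tabular}
\end{table}

Several problems remain.

\begin{enumerate}[label=(\roman*)]
\item The constants in the exponent of Theorem~\ref{thm:main} do not match. For $N=2$, the two bounds on the number of spikes also differ by a factor $\log\log d$.

\item For a known $F$ satisfying (NG), our results place the critical power of $\log d$ between $N-1$ and $N+1$. We have not determined it.

\item Lemma~\ref{lem:id} relies on the independence of the loadings of different factors. Dependence between coordinates seems less serious, since their independence enters the upper bound only through the variance of the sample moments.

\item The constants in Theorem~\ref{thm:upper} are large, and we have not studied the classifier numerically. It would be useful to know how much cumulants of low order improve the SVM at realistic dimensions.
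\end{enumerate}

\appendix
\section{Mathematical tools}\label{app}

We use the following standard facts.

\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \emph{Hadamard's factorization.} Let $M$ be entire of order at most two, with $M(0)=1$ and zeros $t_n$ counted with multiplicity. Then $\sum_n|t_n|^{-3}<\infty$. Near zero, $\log M(t)=Q(t)-\sum_{k\ge3}(t^k/k)\sum_nt_n^{-k}$ for a polynomial $Q$ of degree at most two.

\item \emph{Marcinkiewicz's theorem} \citep{lukacs}. A distribution with an exponential moment and only finitely many non-zero cumulants is Gaussian.

\item \emph{Gaussian matrices} \citep{ds}. For $m\ge N$, the least singular value of an $m\times N$ standard normal matrix is at least $\sqrt m-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$.

\item \emph{Hellinger distance.} Put $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Then $\TV\le h$, and $h^2$ is subadditive over countable products. If $\sqrt f$ is absolutely continuous on $\R$, then $h^2(f,f(\cdot-u))\le u^2\int\{(\sqrt f)'\}^2$. For $f(x)=2\sin^2(\pi x)$ on $[1,2]$, the last integral equals $\pi^2$.

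\item \emph{Mutual information.} If $U_0,\dots,U_M$ are independent and $V$ is discrete, then $\sum_sI(U_s;V)$ is at most the entropy of $V$.
\end{enumerate}

\end{document}
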